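\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}
\usepackage{theorem}

\theorembodyfont{\upshape}
\theoremheaderfont{\bfseries}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\textbf{Proof:}\\}{\hfill$\square$\par}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\textrm{d}}
\newcommand{\fs}{\mathrm{s}}
\newcommand{\fc}{\mathrm{c}}
\newcommand{\loss}{\mathcal{E}}
\newcommand{\WS}{E(W^{\mathrm{SJF}})}
\newcommand{\WF}{E(W^{\mathrm{FCFS}})}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Distribution-Free Priority Levels in a Polling Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a queue in a cyclic polling system with Poisson arrivals, whose customers are divided over $K$ nonpreemptive priority levels on the basis of their service times. Service is gated, exhaustive or globally gated, and all second moments are finite. We ask which share of the load, or of the customers, each level should receive if these shares may not depend on the shape of the service time distribution. We give explicit shares of both kinds for which the mean waiting time is at most $\cosh^2(\Theta/K)$ times that under shortest-job-first. The constant $\Theta$ depends only on the discipline and the loads. For an exhaustive queue with load $\rho_i$, as for the $M/G/1$ queue, it equals $\artanh\sqrt{\rho_i}$. A second choice of shares secures, at every load, a fraction $\cos^2(\pi/(2K))$ of the improvement of shortest-job-first over service in order of arrival. Neither constant can be improved by a rule that knows the distribution and depends on it continuously. Discontinuous rules can do better when $K\geq3$, but their worst case is matched by fixed shares with $\lceil 4K/3\rceil$ levels.
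\end{abstract}

\section{Introduction}\label{intro}

In a polling model with priorities, one server attends to queues $Q_1,\dots,Q_N$ in turn, and each queue is subdivided into a finite number of priority levels. Boon, Adan and Boxma \cite{bab} determined the waiting time distributions in this model for gated, exhaustive and globally gated service. In their numerical example the levels are defined by thresholds on the service time, optimised for the exponential distribution. Three or four levels then give almost all of the improvement of shortest-job-first (SJF) over first-come-first-served (FCFS).

This example raises the question of how much is owed to the distribution and to the tuning of the thresholds. Suppose that the load of each level, or its arrival rate, has to be fixed before the shape of the service time distribution is known. The thresholds are afterwards placed wherever they produce these shares. Which shares should be chosen, what do they guarantee, and would knowledge of the distribution allow a better guarantee?

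We answer these questions for $K$ nonpreemptive levels, with service times that are known on arrival and have a finite second moment. Take, for instance, an exhaustive queue with load $\rho_i$, and put
\[
\Theta=\artanh\sqrt{\rho_i},\qquad \tau_k=\frac{\tanh(k\Theta/K)}{\sqrt{\rho_i}},\qquad k=0,\dots,K.
\]
One may give the first $k$ levels a fraction $\tau_k^2$ of the load, or one may give them a fraction $1-(1-\tau_k)^2$ of the customers. In both cases, and for every service time distribution,
\begin{equation}
E(W)\leq\cosh^2(\Theta/K)\,\WS.\label{introratio}
\end{equation}
With a different choice of shares,
\begin{equation}
\WF-E(W)\geq\cos^2\Big(\frac{\pi}{2K}\Big)\big(\WF-\WS\big).\label{introgain}
\end{equation}
Thus three levels always suffice for 75\% of the improvement, and four levels for 85\%. The same results hold for gated and globally gated service, with other shares and another $\Theta$. Both constants are optimal among all rules whose shares depend continuously on the distribution.

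Earlier work on a small number of size-based levels is mostly numerical or asymptotic. Matthews \cite{matthews} observed that two nonpreemptive classes perform well in the $M/G/1$ queue. Wierman, Winands and Boxma \cite{wwb} studied SJF and priority thresholds in polling systems. For preemptive scheduling, Scully and Harchol-Balter \cite{scully} compare optimised thresholds numerically with the practice of giving all levels the same load. Chen and Dong \cite{chendong} and Liu et al.\ \cite{liu} show that two tuned classes achieve the optimal heavy-traffic order under conditions on the tail of the distribution. Grosof, Scully and Harchol-Balter \cite{guardrails} give a bound for all distributions, but with an unlimited number of geometrically spaced preemptive levels. In contrast, \eqref{introratio} and \eqref{introgain} are sharp, and they hold for a given $K$, at every load, uniformly in the distribution.

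Related questions have been studied in economics. Under regularity conditions on the distributions involved, two classes yield half of the attainable gain (McAfee \cite{mcafee}), and $K$ classes leave a loss of order $K^{-2}$ (Wilson \cite{wilson}, Shao \cite{shao}). See \cite{gurvich} for coarse priority pricing in queues. For gated service and $K=2$, our two constants can also be obtained by placing the threshold at the mean and applying a classical inequality between the Gini and Pietra indices \cite{taguchi}. Our use of equally spaced points on a conic follows the theorems of Sas and L\'az\'ar on polygonal approximation, see \cite{fejestoth}. The fixed point argument for continuous rules is a known device from game theory, see \cite{aubin}.

Section \ref{model} recalls the mean waiting times from \cite{bab} and brings the three service disciplines into a common form. Section \ref{loads} treats levels with prescribed loads, and Section \ref{ranks} treats levels with prescribed arrival rates. Section \ref{tuned} is devoted to rules that use the whole distribution. Section \ref{example} contains a numerical example.

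\section{The priority polling model}\label{model}

Customers arrive at $Q_j$ in a Poisson stream of rate $\lambda_j$ and bring a load $\rho_j>0$. The switch-over time after a visit to $Q_j$ is $S_j$. We assume that $\rho=\sum_j\rho_j<1$, that $\sum_jE(S_j)>0$, and that arrival streams, service times and switch-over times are independent. All service and switch-over times have finite second moments. An exhaustive visit lasts until the queue is empty. A gated visit covers the customers found at its start. Under globally gated service, a cycle covers the customers present when the visit to $Q_1$ starts.

We fix one queue $Q_i$ and write $B>0$ for its generic service time and $W$ for the steady-state waiting time of its customers. All parameters of the system, including $\lambda_i$ and $E(B)$, are given. Only the distribution of $B$ is allowed to vary.

\subsection{Mean waiting times}

An \emph{assignment} places each customer of $Q_i$ in one of the levels $1,\dots,K$, using the customer's own service time and possibly an independent lottery. Level 1 has the highest priority, service is nonpreemptive, and each level is served FCFS. Levels may be empty. Let
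\[
u_k=\frac{\lambda_{i1}+\dots+\lambda_{ik}}{\lambda_i},\qquad v_k=\frac{\rho_{i1}+\dots+\rho_{ik}}{\rho_i},\qquad k=0,\dots,K,
\]
where $\lambda_{ik}$ and $\rho_{ik}$ are the arrival rate and the load of level $k$. According to \cite[Sections 3.4 and 4.4]{bab}, the mean waiting time at level $k$ is
\begin{align*}
&\text{gated:}&&\big(1+\rho_i(v_{k-1}+v_k)\big)E(C_{i,\mathit{res}}),\\
&\text{globally gated:}&&\sum_{j<i}E(S_j)+\Big(1+2\sum_{j<i}\rho_j+\rho_i(v_{k-1}+v_k)\Big)E(C_{1,\mathit{res}}),\\
&\text{exhaustive:}&&\frac{(1-\rho_i)^2E(C^*_{i,\mathit{res}})}{(1-\rho_iv_{k-1})(1-\rho_iv_k)}.
\end{align*}
Here $C_{i,\mathit{res}}$ and $C^*_{i,\mathit{res}}$ are residual cycle times, for cycles that start at the beginning and at the end of a visit to $Q_i$ respectively. They do not depend on the assignment used at any queue.

For globally gated service we subtract the constant $\sum_{j<i}E(S_j)$ from all mean waiting times. Remark \ref{travel} shows that this does not affect our theorems. Define
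\[
Z=\rho_i\ \text{ (gated)},\qquad Z=\frac{\rho_i}{1+2\sum_{j<i}\rho_j}\ \text{ (globally gated)},\qquad Z=\frac{\rho_i}{1-\rho_i}\ \text{ (exhaustive)}.
\]
Then, with a factor $w>0$ that does not depend on the assignment,
\begin{align}
&\text{(globally) gated:}&E(W)&=w\sum_{k=1}^K(u_k-u_{k-1})\big(1+Z(v_{k-1}+v_k)\big),\label{ewgated}\\
&\text{exhaustive:}&E(W)&=w\sum_{k=1}^K\frac{u_k-u_{k-1}}{(1-\rho_iv_{k-1})(1-\rho_iv_k)}.\label{ewexh}
\end{align}
In both cases $\WF=w(1+Z)$. With $w=\lambda_iE(B^2)/2$, Equation \eqref{ewexh} is Cobham's formula \cite{cobham}. All results on exhaustive service therefore also apply to the ordinary $M/G/1$ queue.

\subsection{Threshold assignments and their loss}

Write $B=q(U)$, where $q$ is the quantile function and the \emph{rank} $U$ is uniform on $(0,1)$. Ties are thus broken at random. The customers of rank at most $u$ bring a fraction $L(u)=\int_0^uq(t)\dd t/E(B)$ of the load. The function $L$ is the Lorenz curve of $B$. Its inverse $F$ belongs to the class $\mathcal F$ of continuous, concave, strictly increasing maps of $[0,1]$ onto itself. Conversely, every $F\in\mathcal F$ determines a distribution with the given mean, through $q=E(B)L'$.

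A \emph{threshold assignment} gives level $k$ to the ranks in $(u_{k-1},u_k]$, so that $u_k=F(v_k)$. It may be specified either by the $u_k$ or by the $v_k$. An arbitrary assignment satisfies $u_k\leq F(v_k)$. The mean waiting times of the levels depend only on $v_0,\dots,v_K$ and are nondecreasing in $k$. Summation by parts then shows that, for given level loads, the threshold assignment minimises $E(W)$.

As $\max_k(v_k-v_{k-1})\to0$, threshold assignments yield the mean waiting time under SJF (cf.\ \cite{wwb}):
\begin{equation}
\WS=w\int_0^1\big(1+2ZL(u)\big)\dd u\qquad\text{and}\qquad\WS=w\int_0^1\frac{\dd u}{(1-\rho_iL(u))^2}\label{sjf}
\end{equation}
for \eqref{ewgated} and \eqref{ewexh} respectively. We measure the loss of an assignment by its \emph{relative excess} $R$ or by its \emph{missed share} $M$:
\[
R=\frac{E(W)-\WS}{\WS},\qquad M=\frac{E(W)-\WS}{\WF-\WS}.
\]
Deterministic service times are excluded when $M$ is used. The factor $w$ cancels from both measures.

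To treat the two measures together, we write $\loss$ for either of them and use the following notation throughout:
\[
\begin{array}{c|cccc}
\loss&\kappa&\fs&\fc&\Theta\\\hline
R&Z&\sinh&\cosh&\arsinh\sqrt Z\\
M&-1&\sin&\cos&\pi/2
\end{array}
\]
The \emph{angle} of a point $y\in[0,1]$ is the $\theta\in[0,\Theta]$ for which
\[
|\kappa|y=\fs^2(\theta),\qquad\text{and hence}\qquad1+\kappa y=\fc^2(\theta).
\]
We put $\delta=\Theta/K$ and denote the points with equally spaced angles by
\[
a_k=\frac{\fs^2(k\delta)}{\fs^2(\Theta)},\qquad k=0,\dots,K.
\]
A \emph{rule} specifies an assignment for each distribution of $B$. Its \emph{worst-case loss} is the supremum of $\loss$ over all distributions with the given mean and a finite second moment.

\subsection{A common form for the three disciplines}

A projective change of coordinates turns \eqref{ewexh} into \eqref{ewgated}. For exhaustive service, define
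\begin{equation}
x=\frac{(1-\rho_i)v}{1-\rho_iv},\qquad1-H(x)=\frac{1-F(v)}{1-\rho_iv},\qquad0\leq v\leq1.\label{projective}
\end{equation}
For gated and globally gated service, put $x=v$ and $H=F$. In all cases $x_k$ denotes the image of $v_k$. The map $v\mapsto x$ does not involve the distribution, so prescribing the level loads is the same as prescribing $\mathbf x=(x_0,\dots,x_K)$.

\begin{lemma}\label{common}
The map $F\mapsto H$ is a bijection of $\mathcal F$. For each of the three disciplines, a threshold assignment satisfies
\begin{equation}
E(W)=w\sum_{k=1}^K\big(H(x_k)-H(x_{k-1})\big)\big(1+Z(x_{k-1}+x_k)\big).\label{ewcommon}
\end{equation}
\end{lemma}
\begin{proof}
Only exhaustive service needs attention. Differentiating \eqref{projective} gives $(1-\rho_i)H'(x)=(1-\rho_iv)F'(v)-\rho_i(1-F(v))$. In terms of Stieltjes measures it follows that
\begin{equation}
\dd F'(v)=\frac{1-\rho_i}{1-\rho_iv}\dd H'(x),\qquad F'(1-)=H'(1-).\label{slopes}
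\end{equation}
Hence $F$ is concave if and only if $H$ is. The two functions have the same end values, and $F<1$ on $[0,1)$ if and only if $H<1$ there. This proves the first claim.

Put $g_k=1/(1-\rho_iv_k)=1+Zx_k$ and $h_k=1-H(x_k)=(1-u_k)g_k$. The $k$th term of the sum in \eqref{ewexh} is
\[
h_{k-1}g_k-h_kg_{k-1}=(h_{k-1}-h_k)(g_{k-1}+g_k)+h_kg_k-h_{k-1}g_{k-1}.
\]
On summation the last two terms give $-1=-\sum_k(h_{k-1}-h_k)$, and \eqref{ewcommon} follows.
\end{proof}

A function $H\in\mathcal F$ is a distribution function with a nonincreasing density. It is therefore a mixture of uniform distribution functions:
\[
H(x)=\int_{(0,1]}\min(x/y,1)\,\mu(\mathrm dy).
\]
The probability measure $\mu$ equals $-y\dd H'(y)$ on $(0,1)$ and has mass $H'(1-)$ at $1$. Define
\[
\ell_{\mathbf x}(y)=(y-x_{k-1})(x_k-y),\qquad x_{k-1}\leq y\leq x_k.
\]
For $H(x)=\min(x/y,1)$, with $y$ in this interval, the sum in \eqref{ewcommon} is
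\[
1+\frac Zy\Big(x_{k-1}^2+(y-x_{k-1})(x_{k-1}+x_k)\Big)=1+Zy+Z\frac{\ell_{\mathbf x}(y)}{y}.
\]
The last term tends to zero uniformly as the partition is refined, and it equals $Z(1-y)$ for $K=1$. Since \eqref{ewcommon} is linear in $H$, the loss of a threshold assignment is
\begin{equation}
\loss(\mathbf x,\mu)=\frac{\int e_{\mathbf x}(y)(1+\kappa y)\,\mu(\mathrm dy)}{\int(1+\kappa y)\,\mu(\mathrm dy)},\qquad e_{\mathbf x}(y)=\frac{|\kappa|\,\ell_{\mathbf x}(y)}{y(1+\kappa y)},\label{average}
\end{equation}
where $e_{\mathbf x}(1)=0$. The loss is thus a weighted average of $e_{\mathbf x}$, and the distribution enters only through the weights.

For lower bounds we shall use measures $\mu$ concentrated on a compact subset of $(0,1)$. These do not correspond to service time distributions themselves, but they can be approximated.

\begin{lemma}\label{approx}
Let $I\subset(0,1)$ be compact. For probability measures $\mu$ on $I$ and $\eta\in(0,1)$ there are service times $B_{\mu,\eta}$, with the given mean, such that:
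\begin{enumerate}
\item for fixed $\eta$, their distributions have no atoms, are supported by one compact subset of $(0,\infty)$, and depend weakly continuously on $\mu$;
\item as $\eta\to0$, the loss of the threshold assignment $\mathbf x$ for $B_{\mu,\eta}$ tends to $\loss(\mathbf x,\mu)$, uniformly in $\mathbf x$ and $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B_{\mu,\eta}$ correspond to
\[
H(x)=(1-\eta)\int\min(x/y,1)\,\mu(\mathrm dy)+\eta\,\frac{3x-x^2}{2}.
\]
This function is strictly concave, with slopes between $\eta/2$ and $\max(3/2,1/\min I)$. By \eqref{slopes} the same holds for $F$. This gives the claims on atoms and support. Weak convergence of $\mu$ implies uniform convergence of $H$, and hence of $F$ and $L$. As the functions $L$ are convex, the quantile functions $E(B)L'$ then converge almost everywhere.

The mixing measure of $H$ is $(1-\eta)\mu+\eta\mu_0$ for a fixed probability measure $\mu_0$. Both integrands in \eqref{average} are bounded by $1+|\kappa|$, and $1+\kappa y$ is bounded away from zero on $I$. This proves the second statement.
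\end{proof}

\begin{remark}\label{travel}
Restoring the constant $\sum_{j<i}E(S_j)$ in the globally gated model leaves $M$ unchanged and can only decrease $R$, so upper bounds remain valid. All our lower bounds use $B_{\mu,\eta}$ with $\eta\to0$. For these service times $F'\leq3\eta/2$ on $(\max I,1)$, so that $E(B^2)=E(B)^2\int_0^1\dd v/F'(v)\to\infty$ uniformly in $\mu$. Given the length $t$ of the previous cycle, the visit to $Q_i$ contributes $\lambda_itE(B^2)$ to the variance of the cycle time. Hence $w\geq E(C_{1,\mathit{res}})\geq\lambda_iE(B^2)/2\to\infty$. The constant is then negligible, and the lower bounds remain valid too.
\end{remark}

\section{Levels with prescribed loads}\label{loads}

In this section $\mathbf x$ is the same for all distributions. By \eqref{average} we have to maximise $e_{\mathbf x}$. Let $x_{k-1}<y<x_k$ have angles $\alpha<\theta<\beta$, and put $T=\fs(\theta)/\fc(\theta)$. Using $\fs^2(\theta)-\fs^2(\alpha)=\fs^2(\theta)\fc^2(\alpha)-\fc^2(\theta)\fs^2(\alpha)$, and likewise for $\beta$, we find
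\begin{align}
e_{\mathbf x}(y)&=\frac{\big(\fs^2(\theta)-\fs^2(\alpha)\big)\big(\fs^2(\beta)-\fs^2(\theta)\big)}{\fs^2(\theta)\fc^2(\theta)}\nonumber\\
&=\fc^2(\alpha)\fs^2(\beta)+\fs^2(\alpha)\fc^2(\beta)-T^2\fc^2(\alpha)\fc^2(\beta)-T^{-2}\fs^2(\alpha)\fs^2(\beta)\label{expanded}\\
&=\fs^2(\beta-\alpha)-\big(T\fc(\alpha)\fc(\beta)-T^{-1}\fs(\alpha)\fs(\beta)\big)^2.\nonumber
\end{align}
The last square vanishes when $T$ is the geometric mean of its values at $\alpha$ and $\beta$. If $\alpha=0$ or $\fc(\beta)=0$, it tends to zero at the corresponding end of the interval. Consequently
\begin{equation}
\sup_{x_{k-1}<y<x_k}e_{\mathbf x}(y)=\fs^2(\beta-\alpha).\label{cell}
\end{equation}

\begin{theorem}\label{loadtheorem}
Let $0=x_0\leq\dots\leq x_K=1$ have angles $\theta_0,\dots,\theta_K$. The rule that always uses the threshold assignment $\mathbf x$ has worst-case loss
\[
\fs^2\Big(\max_k(\theta_k-\theta_{k-1})\Big).
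\]
The unique best choice is $x_k=a_k$. Its worst-case loss is $\fs^2(\delta)$, which equals $\sinh^2(\Theta/K)$ for $R$ and $\sin^2(\pi/(2K))$ for $M$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{average} and \eqref{cell}. For the lower bound, apply Lemma \ref{approx} to a point mass at which $e_{\mathbf x}$ is arbitrarily close to its supremum. Finally, $\fs$ is strictly increasing on $[0,\Theta]$ and the $K$ differences $\theta_k-\theta_{k-1}$ add up to $\Theta$.
\end{proof}

\begin{remark}\label{explicit}
For gated and globally gated service the optimal shares are $v_k=a_k$. For exhaustive service, inversion of \eqref{projective} gives
\[
v_k=\frac{\tanh^2(k\delta)}{\rho_i}\quad\text{for }R,\qquad v_k=\frac{\sin^2(k\delta)}{1-\rho_i\cos^2(k\delta)}\quad\text{for }M.
\]
In the first case $\Theta=\artanh\sqrt{\rho_i}$.
\end{remark}

\begin{remark}\label{equal}
For exhaustive service and fixed cumulative loads $\sigma_k=\rho_iv_k$, the theorem reads
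\[
\sup R=\max_k\frac{(\sqrt{\sigma_k}-\sqrt{\sigma_{k-1}})^2}{(1-\sigma_{k-1})(1-\sigma_k)}.
\]
If all levels have the same load, the term $k=K$ is of order $(1-\rho_i)^{-1}$ as $\rho_i\to1$. This is the same order as for FCFS, whatever the fixed number of levels. With the optimal loads, $\sup R\sim\frac14\big(4/(1-\rho_i)\big)^{1/K}$.
\end{remark}

\section{Levels with prescribed arrival rates}\label{ranks}

We now prescribe the fractions $u_k$. The level of a customer then depends only on the customer's rank, so the scheduler needs no information on the magnitudes of the service times. We show that the bound of Theorem \ref{loadtheorem} can still be achieved. From here on $K\geq2$, unless stated otherwise.

\subsection{Gated and globally gated service}

For these disciplines, customers and load play symmetric roles.

\begin{theorem}\label{rankgated}
Under gated or globally gated service, the threshold assignment with $u_k=1-a_{K-k}$ satisfies $\loss\leq\fs^2(\delta)$ for every service time distribution.
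\end{theorem}
\begin{proof}
By \eqref{ewgated}, $E(W)/w$ equals $1$ plus $2Z$ times the area under the polygon with vertices $(u_k,v_k)$. By \eqref{sjf}, $\WS/w$ is obtained in the same way from the area under $L$. The reflection $(u,v)\mapsto(1-v,1-u)$ preserves both areas, and therefore the loss. It turns $L$ into the Lorenz curve $u\mapsto1-F(1-u)$, and it turns the assignment into the threshold assignment with load shares $1-u_{K-k}=a_k$. The result now follows from \eqref{average} and \eqref{cell}, which hold for every function in $\mathcal F$ without a moment condition.
\end{proof}

\subsection{Exhaustive service}

For exhaustive service this argument is not available. With the $u_k$ fixed, \eqref{ewexh} is nonlinear in $L$, and \eqref{projective} does not map fixed ranks to fixed ranks. Instead we bound $E(W)$ from above and $\WS$ from below in terms of the same sum of squares.

\begin{theorem}\label{rankexh}
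Under exhaustive service, the threshold assignment with
\begin{equation}
u_k=1-\frac{a_{K-k}}{1+Za_k},\qquad k=0,\dots,K,\label{rankshares}
\end{equation}
satisfies $\loss\leq\fs^2(\delta)$ for every service time distribution.
\end{theorem}
\begin{proof}
Put $r=\fc^2(\delta)$ and
\[
d_k=\frac{\fs((k-1)\delta)\,\fs(k\delta)}{\fc(\delta)\,\fs^2(\Theta)},\qquad k=1,\dots,K.
\]
The addition formulas give, for $k=1,\dots,K-1$,
\[
d_k+d_{k+1}=2a_k,\qquad2r(d_{k+1}-d_k)=\frac{\fs(2k\delta)\,\fs(2\delta)}{\fs^2(\Theta)}=a_{k+1}-a_{k-1}.
\]
In particular,
\begin{equation}
0=d_1<d_2<\dots<d_K=1-\frac{\fc(\Theta)\,\fs(\delta)}{\fs(\Theta)\,\fc(\delta)}\leq1.\label{dk}
\end{equation}
Define vectors $A_k=(1+Za_k,\,a_{K-k})$ for $k=0,\dots,K$, and $D_k=(1+Zd_k,\,d_{K+1-k})$ for $k=1,\dots,K$. Then
\begin{equation}
D_k+D_{k+1}=2A_k,\qquad A_{k+1}-A_{k-1}=2r(D_{k+1}-D_k),\qquad k=1,\dots,K-1.\label{polygon}
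\end{equation}
By \eqref{rankshares}, $A_k$ is a positive multiple of $(1,1-u_k)$. Similarly $D_k$ is a positive multiple of a vector $(1,1-b_k)$, and \eqref{dk} shows that
\[
0\leq1-d_K=b_1<b_2<\dots<b_K=1.
\]

Let $m(u)=1-\rho_iL(u)$. This function is concave, with $0<m\leq1$. Put $P(u)=(1,1-u)/m(u)$, and write $[X,Y]=X_2Y_1-X_1Y_2$ for vectors $X$ and $Y$. Then
\[
[P(u),P(u')]=\frac{u'-u}{m(u)m(u')}.
\]
We have $P(u_k)=\xi_kA_k$ for certain $\xi_k>0$ that depend on the distribution. Since $P(0)=(1,1)$ and $P(1)=(1+Z,0)$, we have $\xi_0=\xi_K=1$.

First we bound $E(W)$. By \eqref{ewexh}, $E(W)/w=\sum_k\xi_{k-1}\xi_k[A_{k-1},A_k]$, and all brackets are positive. By \eqref{polygon},
\[
[A_{k-1},A_k]+[A_k,A_{k+1}]=[A_k,A_{k+1}-A_{k-1}]=2r[D_k,D_{k+1}].
\]
The inequality $\xi_{k-1}\xi_k\leq(\xi_{k-1}^2+\xi_k^2)/2$ therefore yields
\begin{equation}
\frac{E(W)}{w}\leq\frac{[A_0,A_1]+[A_{K-1},A_K]}{2}+r\sum_{k=1}^{K-1}\xi_k^2[D_k,D_{k+1}].\label{upper}
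\end{equation}

Next we bound $\WS$. Fix $k\in\{1,\dots,K-1\}$. By concavity there is an affine function $g\geq m$ on $[0,1]$ with $g(u_k)=m(u_k)$. Let $\Lambda$ be the linear functional with $\Lambda(1,1-u)=g(u)$. Then
\[
\int_{b_k}^{b_{k+1}}\frac{\dd u}{m(u)^2}\geq\int_{b_k}^{b_{k+1}}\frac{\dd u}{g(u)^2}=\frac{b_{k+1}-b_k}{g(b_k)g(b_{k+1})}=\frac{[D_k,D_{k+1}]}{\Lambda(D_k)\Lambda(D_{k+1})}.
\]
The two factors in the last denominator are positive. By \eqref{polygon} their average is $\Lambda(A_k)=\Lambda(P(u_k))/\xi_k=1/\xi_k$, so their product is at most $\xi_k^{-2}$. Using $m\leq1$ on $[0,b_1]$, we obtain from \eqref{sjf}
\begin{equation}
\frac{\WS}{w}\geq1-d_K+\sum_{k=1}^{K-1}\xi_k^2[D_k,D_{k+1}].\label{lower}
\end{equation}

We have $[A_0,A_1]=1+Za_1-a_{K-1}$ and $[A_{K-1},A_K]=(1+Z)a_1$. Thus \eqref{upper} and \eqref{lower} give
\[
E(W)\leq r\WS+w\Gamma,\qquad\Gamma=Za_1+\frac{1+a_1-a_{K-1}}{2}-r(1-d_K).
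\]
For $M$ we have $a_1=1-r$, $a_{K-1}=r$ and $d_K=1$. Hence $w\Gamma=(1-r)\WF$, which means that $M\leq1-r=\sin^2\delta$.

For $R$, put $t=\sinh\delta\cosh\delta\coth\Theta$. Then $Za_1=\sinh^2\delta$ and $r(1-d_K)=t$, while
\[
a_{K-1}=(\cosh\delta-\sinh\delta\coth\Theta)^2=1+2\sinh^2\delta+a_1-2t.
\]
Hence $\Gamma=0$, which means that $R\leq r-1=\sinh^2\delta$.
\end{proof}

\begin{remark}
For $R$, Equation \eqref{rankshares} simplifies to $u_k=1-(1-\tau_k)^2$, with $\tau_k$ as in Section \ref{intro}. For $M$, and for all three disciplines, the customer shares of this section are the same numbers as the load shares of Remark \ref{explicit}.
\end{remark}

\section{Rules that depend on the service time distribution}\label{tuned}

We now allow a rule to use complete knowledge of the distribution. We first consider rules that respond continuously to it, and then arbitrary rules.

\subsection{Continuous rules}

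We call a rule \emph{continuous} if its load shares $v_1,\dots,v_{K-1}$ are weakly continuous functions of the distribution, when restricted to the atomless distributions on any compact subset of $(0,\infty)$. Nothing is required at other distributions. The rules of Sections \ref{loads} and \ref{ranks} are continuous. So is every rule whose service time thresholds are continuous in the same sense, such as fixed thresholds or continuous functions of finitely many moments.

\begin{theorem}\label{continuous}
For each of the three disciplines, every continuous rule with $K$ levels has worst-case loss at least $\fs^2(\delta)$. The rule $x_k=a_k$ and the rules of Theorems \ref{rankgated} and \ref{rankexh} are therefore optimal among all continuous rules.
\end{theorem}
\begin{proof}
Replacing each assignment by the threshold assignment with the same loads preserves continuity and does not increase the loss. We may thus assume that the rule uses threshold assignments.

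Fix $\varepsilon>0$ and write $\mathbf a=(a_0,\dots,a_K)$. By \eqref{cell} there are points $y_j\in(a_{j-1},a_j)$, $j=1,\dots,K$, with $e_{\mathbf a}(y_j)\geq\fs^2(\delta)-\varepsilon$. For a probability vector $p=(p_1,\dots,p_K)$, let $\mu_p$ have mass $p_j$ at $y_j$. Apply Lemma \ref{approx} with $I=\{y_1,\dots,y_K\}$, and fix $\eta$ so small that the error in its second statement is at most $\varepsilon$. Let $\mathbf x(p)$ be the choice of the rule for $B_{\mu_p,\eta}$. By the first statement, $\mathbf x(p)$ is continuous in $p$.

Consider the set
\[
J(p)=\{j:\ x_{j-1}(p)\leq a_{j-1}\text{ and }x_j(p)\geq a_j\}.
\]
It is not empty, because it contains the smallest $j\geq1$ with $x_j(p)\geq a_j$. Let $\Phi(p)$ be the set of probability vectors supported by $J(p)$. The sets $\Phi(p)$ are nonempty and convex. The graph of $\Phi$ is closed, because each set $\{p:j\in J(p)\}$ is closed. Kakutani's theorem \cite{kakutani} states that such a correspondence from a simplex to itself has a fixed point $p\in\Phi(p)$.

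For this $p$, and every $j$ with $p_j>0$, the interval $[x_{j-1}(p),x_j(p)]$ contains $[a_{j-1},a_j]$. Hence $\ell_{\mathbf x(p)}(y_j)\geq\ell_{\mathbf a}(y_j)$ for all these $j$, and \eqref{average} gives $\loss(\mathbf x(p),\mu_p)\geq\fs^2(\delta)-\varepsilon$. The loss of the rule for $B_{\mu_p,\eta}$ is thus at least $\fs^2(\delta)-2\varepsilon$.
\end{proof}

\begin{remark}\label{number}
A continuous rule that guarantees $R\leq\varepsilon$ exists if and only if
\[
K\geq\frac{\arsinh\sqrt Z}{\arsinh\sqrt\varepsilon}.
\]
By Theorem \ref{loadtheorem} this includes $K=1$. For gated and globally gated service $Z<1$, so four levels always come within 5\% of SJF. For exhaustive service the numerator is $\frac12\log\frac{4}{1-\rho_i}+o(1)$ as $\rho_i\to1$, so the required number of levels grows logarithmically.
\end{remark}

\begin{remark}
In a symmetric gated or exhaustive system, the optimal bound on $R$ is asymptotic to $\rho/(NK^2)$ as $N\to\infty$. This quantifies the observation in \cite{bab} that priorities matter less when there are many queues.

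In any gated system, a total of $n$ thresholds can be divided over the queues so that $R\leq\rho/(n+1)$ at every queue. To see this, let $\sinh^2\gamma=\rho/(n+1)$ and give $Q_j$ exactly $n_j=\lceil\gamma^{-1}\arsinh\sqrt{\rho_j}\,\rceil-1$ thresholds. These suffice by Remark \ref{number}. Moreover $\rho_j>\sinh^2(n_j\gamma)\geq n_j\sinh^2\gamma$, so $\sum_jn_j\leq n$. The bound is sharp for $n+1$ equally loaded queues, since any fixed division leaves one of them without a threshold.
\end{remark}

\subsection{Arbitrary rules}

For $K\geq3$, continuity cannot be omitted from Theorem \ref{continuous}. It is enough to switch between two fixed divisions of the load.

\begin{theorem}\label{switch}
For $K\geq3$ there are fixed vectors $\mathbf x^+$ and $\mathbf x^-$ such that the rule which uses the better of the two threshold assignments has worst-case loss strictly below $\fs^2(\delta)$.
\end{theorem}
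\begin{proof}
Let $\zeta>0$ be small. Obtain $\mathbf a'$ from $\mathbf a$ by decreasing $a_1$ and increasing $a_{K-1}$ by $\zeta^3$. Put $x^\pm_k=a'_k\pm\zeta$ for $k=1,\dots,K-1$, and let $\bar e=(e_{\mathbf x^+}+e_{\mathbf x^-})/2$. By \eqref{average}, the smaller of the two losses is at most $\sup\bar e$.

If $y$ is within distance $\zeta$ of one of $a'_1,\dots,a'_{K-1}$, then $\ell_{\mathbf x^\pm}(y)\leq2\zeta$, so $\bar e(y)=O(\zeta)$. Any other $y$ lies in the interval with the same index $k$ for all three partitions. If $k=1$ or $k=K$, then $\bar e(y)=e_{\mathbf a'}(y)$. These two intervals have shrunk, so by \eqref{cell} the supremum over such $y$ is below $\fs^2(\delta)$. If $1<k<K$, the average of $\ell_{\mathbf x^+}(y)$ and $\ell_{\mathbf x^-}(y)$ is $\ell_{\mathbf a'}(y)-\zeta^2$. Then \eqref{cell} gives
\[
\bar e(y)\leq\fs^2(\delta)+O(\zeta^3)-\frac{|\kappa|}{1+|\kappa|}\,\zeta^2.
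\]
All estimates are uniform in $y$. Hence $\sup\bar e<\fs^2(\delta)$ for small $\zeta$.
\end{proof}

We do not compute the exact worst case of optimally tuned thresholds. The next theorem shows that tuning is worth at most a factor $4/3$ in the number of levels, up to rounding.

\begin{theorem}\label{arbitrary}
Every rule with $K\geq2$ levels has worst-case loss at least
\[
\frac{\sinh2\delta}{2\delta}-1\quad\text{for }R,\qquad1-\frac{\sin2\delta}{2\delta}\quad\text{for }M.
\]
This is at least the worst-case loss of the rules of Sections \ref{loads} and \ref{ranks} with optimal shares and $\lceil4K/3\rceil$ levels.
\end{theorem}
\begin{proof}
We integrate \eqref{expanded} with respect to the angle. For $R$, the functions $T^2$ and $T^{-2}$ have primitives $\theta-T$ and $\theta-T^{-1}$. For $M$ the primitives are $T-\theta$ and $-T^{-1}-\theta$. With $\Delta=\beta-\alpha$, the integral over $(\alpha,\beta)$ equals $\sinh\Delta\cosh\Delta-\Delta$ and $\Delta-\sin\Delta\cos\Delta$ respectively. Both expressions equal $2\int_0^\Delta\fs^2(t)\dd t$, which is convex in $\Delta\in[0,\Theta]$. By Jensen's inequality, for every $\mathbf x$,
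\begin{equation}
\frac1\Theta\int_0^\Theta e_{\mathbf x}\Big(\frac{\fs^2(\theta)}{|\kappa|}\Big)\dd\theta\geq\frac2\delta\int_0^\delta\fs^2(t)\dd t.\label{jensen}
\end{equation}
The right-hand side is the bound in the theorem.

Choose $\mu$ so that the angle is uniform on $[\varepsilon,\Theta-\varepsilon]$ under the normalised weights $(1+\kappa y)\mu(\mathrm dy)$. Since $0\leq e_{\mathbf x}\leq\fs^2(\Theta)$, the loss $\loss(\mathbf x,\mu)$ differs from the left-hand side of \eqref{jensen} by $O(\varepsilon)$, uniformly in $\mathbf x$. Lemma \ref{approx} and the optimality of threshold assignments now prove the first claim.

For the second claim it suffices to show that the bound is at least $\fs^2(3\delta/4)$. For $R$, the coefficients of $(2\delta)^{2j}/(2j)!$ in the two power series are $1/(2j+1)$ and $\frac12(9/16)^j$, $j\geq1$. The former is larger for $j=1$, and remains so because $(2j+1)/(2j+3)>9/16$. For $M$ we have $\delta\leq\pi/4$, and therefore
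\[
1-\frac{\sin2\delta}{2\delta}\geq\frac23\delta^2-\frac2{15}\delta^4\geq\frac9{16}\delta^2\geq\sin^2(3\delta/4).
\]
\end{proof}

\section{Numerical example}\label{example}

In the two-queue example of \cite{bab}, the queue with priorities has load $\rho_1=0.6$. For gated or globally gated service, the optimal bounds on $R$ with two, three and four levels are about 13.2\%, 5.8\% and 3.2\%. For exhaustive service they are about 29.1\%, 12.3\% and 6.8\%. The last guarantee is obtained with either of the cumulative shares
\[
(v_1,v_2,v_3)\approx(0.106,\,0.375,\,0.702),\qquad(u_1,u_2,u_3)\approx(0.545,\,0.850,\,0.974).
\]
For the exponential service times used in \cite{bab}, the second choice gives a mean waiting time about 4\% above that of SJF. The good performance of three or four levels in that example thus requires neither the exponential distribution nor optimised thresholds.

Table \ref{table} compares the optimal shares with equal level loads, using Remark \ref{equal}. At moderate load the difference is small. At load $0.99$, four levels with the optimal shares have a much better guarantee than eight levels with equal loads.

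\begin{table}[h!]
\begin{center}
\begin{tabular}{c|c|ccc|ccc}
&FCFS&\multicolumn{3}{c|}{optimal shares}&\multicolumn{3}{c}{equal loads}\\
$\rho_i$&$K=1$&$K=2$&$K=4$&$K=8$&$K=2$&$K=4$&$K=8$\\\hline
0.60&2.5&1.29&1.07&1.02&1.43&1.18&1.08\\
0.90&10&2.08&1.22&1.05&2.40&1.50&1.18\\
0.99&100&5.50&1.67&1.15&17.82&7.90&4.09
\end{tabular}
\end{center}
\caption{Supremum of $E(W)/\WS$ over all service time distributions, for an exhaustive queue or an $M/G/1$ queue with load $\rho_i$.\label{table}}
\end{table}

\begin{thebibliography}{99}
\bibitem{aubin} J.-P. Aubin. \emph{Mathematical Methods of Game and Economic Theory}. North-Holland, 1979.
\bibitem{bab} M.A.A. Boon, I.J.B.F. Adan, and O.J. Boxma. A polling model with multiple priority levels. \emph{Performance Evaluation}, 67:468--484, 2010. arXiv:1408.0282.
\bibitem{chendong} Y. Chen and J. Dong. Scheduling with service-time information: the power of two priority classes. arXiv:2105.10499, 2021.
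\bibitem{cobham} A. Cobham. Priority assignment in waiting line problems. \emph{Operations Research}, 2:70--76, 1954.
\bibitem{fejestoth} L. Fejes T\'oth. \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}. Springer, 1953.
\bibitem{guardrails} I. Grosof, Z. Scully, and M. Harchol-Balter. Load balancing guardrails: keeping your heavy traffic on the road to low response times. arXiv:1905.03439, 2019.
\bibitem{gurvich} I. Gurvich, M.A. Lariviere, and C. Ozkan. Coverage, coarseness, and classification: determinants of social efficiency in priority queues. \emph{Management Science}, 65:1061--1075, 2019.
\bibitem{kakutani} S. Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8:457--459, 1941.
\bibitem{liu} C. Liu, T. Lykouris, J. Shen, and A. Wierman. Sparse predict and demote: optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.
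\bibitem{matthews} D.E. Matthews. A simple method for reducing queuing times in $M/G/1$. \emph{Operations Research}, 27:318--323, 1979.
\bibitem{mcafee} R.P. McAfee. Coarse matching. \emph{Econometrica}, 70:2025--2034, 2002.
\bibitem{scully} Z. Scully and M. Harchol-Balter. How to schedule near-optimally under real-world constraints. arXiv:2110.11579, 2021.
\bibitem{shao} R. Shao. Generalized coarse matching. \emph{Games and Economic Behavior}, 100:142--148, 2016.
\bibitem{taguchi} T. Taguchi. Concentration-curve methods and structures of skew populations. \emph{Annals of the Institute of Statistical Mathematics}, 20:107--141, 1968.
\bibitem{wwb} A. Wierman, E.M.M. Winands, and O.J. Boxma. Scheduling in polling systems. \emph{Performance Evaluation}, 64:1009--1028, 2007.
\bibitem{wilson} R. Wilson. Efficient and competitive rationing. \emph{Econometrica}, 57:1--40, 1989.
\end{thebibliography}

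\end{document}
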